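# Strong Approximation and Error Spending Accuracy for Covariate-adjusted Group Sequential Comparisons of Restricted Mean Survival Times

Claude

*Autonomous unpublished manuscript*

## Abstract

The restricted mean survival time (RMST) measures expected event-free time up to a fixed horizon. Zhang, Logan and Martens (2025) showed that the RMST difference adjusted through a treatment-stratified Cox model converges weakly, in calendar time, to a Gaussian process with the independent increments structure. This paper replaces that limit theorem by a finite-sample one. For bounded covariates and general entry patterns, the estimator is coupled with a time-changed Brownian motion with uniform error $O(n^{-1/2}\log^3 n)$, and the power of $n$ cannot be improved. The same rate is proved for the cumulative type I error of the one-sided error spending test, whose critical values are computed from the estimated information. The constant does not depend on the number of analyses, which may be of order $n/\log n$. The main new ingredient is a stability theorem for error spending boundaries.

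## 1 Introduction

The RMST is a patient's expected event-free time during the first $\tau$ units of follow-up. A difference of RMSTs keeps its meaning when the hazards of two treatments are not proportional. Its precision can be increased by covariate adjustment, which Zucker (1998) carried out by averaging fitted curves from a Cox model stratified by treatment.

A group sequential (GS) trial repeats the comparison as data accumulate. Critical values are found by treating the statistics as a Brownian motion observed at the estimated information levels, usually through an error spending function (Lan and DeMets, 1983).

Brownian limits under staggered entry go back to Sellke and Siegmund (1983) and Bilias, Gu and Ying (1997). Murray and Tsiatis (1999) treated unadjusted RMSTs. Tsiatis and Davidian (2022, 2025) and Van Lancker, Betz and Rosenblum (2025) obtain independent increments by augmentation or by linear combination. The closest work is Zhang, Logan and Martens (2025), whose Theorems 1 and 2 give the weak limit of Zucker's estimator in calendar time. A weak limit does not quantify the error in the level of a test, or show how it depends on the frequency of monitoring.

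Several results address these questions in other settings. Aronowitz and Bartroff (2025, 2026) give finite-sample bounds for parametric GS estimators, and Mathis and Waudby-Smith (2026) formulate asymptotic guarantees that are uniform in the number of analyses. Extensions of the coupling of Komlós, Major and Tusnády (1975), such as Cattaneo and Yu (2025), have rates that deteriorate with the dimension of an observation. Chernozhukov et al. (2026) prove nearly root-$n$ normal approximations over rectangles without covariance restrictions. Their bounds apply to a linearized statistic with nonrandom boundaries, but they neither couple the paths nor cover boundaries computed from the data.

Such boundaries raise two difficulties. The estimated information has an error of order $n^{-1/2}$ that may be correlated with the statistic, and Brownian motion moves by $n^{-1/4}$ over such a time interval. Also, each critical value is solved from all earlier ones, so errors might accumulate.

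We show that neither effect costs more than logarithmic factors. Theorem 1 strengthens the limit theorems of Zhang et al. to a strong approximation. Theorem 2 shows that the error in the estimated information is small in a Hölder-$1/2$ sense. Theorem 3 shows that error spending boundaries are stable under exactly such perturbations. Together they give Theorem 4, which is, to our knowledge, the first error bound for a spending test with estimated information that does not depend on the number of analyses.

Section 2 describes the test and states these results. Section 3 gives lower bounds, Section 4 an example, and Section 5 a discussion. Proofs are in the Appendix.

## 2 Methods

### 2.1 Data Notation

Patient $j=1,\dots,n$ has a nonrandom arm $A_j\in\{0,1\}$, an entry time $E_j\ge0$, covariates $\mathbf Z_j\in\mathbb R^p$, an event time $T_j$ and a censoring time $C_j$. The triples $(\mathbf Z_j,T_j,C_j)$ are independent, and identically distributed within arms. Both arms have the same covariate law, and $T_j\perp C_j\mid\mathbf Z_j$.

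The entry times are independent of each other and of the triples. Their laws may differ and may be degenerate. Thus any entry and allocation process independent of the triples is covered by conditioning on it.

For calendar time $u$ and survival time $t$, put $X_j=T_j\wedge C_j$ and
$$N_j(t)=I(T_j\le t\wedge C_j),\qquad Y_j(t)=I(X_j\ge t),\qquad w_j(u,t)=I(E_j+t\le u).$$

### 2.2 Covariate-adjusted RMSTs

The conditional survival function in arm $i$ is assumed to be
$$S_i(t\mid\mathbf z)=\exp\{-e^{\beta_0^T\mathbf z}\Lambda_i(t)\},\qquad 0\le t\le\tau,\tag{1}$$
with $\Lambda_i$ continuous and $\Lambda_i(0)=0$. Let $g(\mathbf z)=\int_0^\tau\{S_1(t\mid\mathbf z)-S_0(t\mid\mathbf z)\}dt$. The RMST difference is $\Delta=Eg(\mathbf Z)$.

Let $\mathbb A_u$ denote the average over patients with $R_j\le u$. We allow two choices. Taking all $R_j=0$ averages over the whole planned sample, as in Zhang et al. Taking all $R_j=E_j$ uses only enrolled patients, and so can be computed during accrual. Write $\tilde\Delta(u)=\mathbb A_ug(\mathbf Z)$.

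### 2.3 Estimation under Staggered Entry

Define
$$\hat s_i^{(r)}(\beta,u,t)=\frac1n\sum_{A_j=i}w_j(u,t)Y_j(t)e^{\beta^T\mathbf Z_j}\mathbf Z_j^{\otimes r},\qquad \bar N_i(u,dt)=\frac1n\sum_{A_j=i}w_j(u,t)\,dN_j(t).$$
Put $\hat e_i=\hat s_i^{(1)}/\hat s_i^{(0)}$ and $\hat v_i=\hat s_i^{(2)}/\hat s_i^{(0)}-\hat e_i^{\otimes2}$. The partial score and information are
$$U(\beta,u)=\frac1n\sum_j\int_0^\tau(\mathbf Z_j-\hat e_{A_j})w_j\,dN_j,\qquad \hat\Sigma(\beta,u)=\sum_i\int_0^\tau\hat v_i\,d\bar N_i .$$
Let $\hat\beta(u)$ solve $U(\beta,u)=0$. At $\beta=\hat\beta(u)$, set
$$\hat\Lambda_i(u,t)=\int_0^t\frac{d\bar N_i}{\hat s_i^{(0)}},\qquad \hat\gamma_i(u,t)=\int_0^t\frac{d\bar N_i}{(\hat s_i^{(0)})^2},\qquad \hat Q_i(u,t)=\int_0^t\frac{\hat e_i\,d\bar N_i}{\hat s_i^{(0)}}.$$
Substituting $\hat\beta$ and $\hat\Lambda_i$ in $g$ gives $\hat g$, and the estimator is $\hat\Delta(u)=\mathbb A_u\hat g(\mathbf Z)$. Undefined quantities may be assigned arbitrarily.

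### 2.4 Finite-sample Properties of $\hat\Delta(u)$

Let $G_i(u)=n^{-1}\sum_{A_j=i}P(E_j\le u)$ and $H(u)=n^{-1}\sum_jP(R_j\le u)$. Let $s_i^{(r)}(t)$ be the arm-$i$ mean of $Y(t)e^{\beta_0^T\mathbf Z}\mathbf Z^{\otimes r}$, and form $e_i,v_i$ from these as above. Put
$$c_i(t)=E\{e^{\beta_0^T\mathbf Z}S_i(t\mid\mathbf Z)\},\qquad d_i(t)=E\{\mathbf Ze^{\beta_0^T\mathbf Z}S_i(t\mid\mathbf Z)\},\qquad Q_i(t)=\int_0^te_i\,d\Lambda_i,$$
$$\gamma_i(u,t)=\int_0^t\frac{d\Lambda_i(x)}{G_i(u-x)s_i^{(0)}(x)},\qquad \Sigma(u)=\sum_i\int_0^\tau G_i(u-t)\,v_is_i^{(0)}\,d\Lambda_i(t),$$
and $D=\sum_i(2i-1)\int_0^\tau(c_iQ_i-\Lambda_id_i)\,dt$. The variance functions are
$$V_\xi(u)=\sum_i\int_0^\tau\!\!\int_0^\tau c_i(s)c_i(t)\gamma_i(u,s\wedge t)\,ds\,dt+D^T\Sigma(u)^{-1}D,\qquad V_\eta(u)=V_\xi(u)+\frac{\operatorname{Var}g(\mathbf Z)}{H(u)}.$$
Both are nonincreasing. The estimator $\hat V_\eta(u)$ substitutes the quantities of Section 2.3, uses $\mathbb A_u$ for expectations over $\mathbf Z$, and uses $\hat H(u)=n^{-1}\sum_jI(R_j\le u)$ for $H(u)$.

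The amount of new data in a calendar interval is described by the measure
$$m(u,v]=H(v)-H(u)+\sum_i\int_0^\tau\{G_i(v-t)-G_i(u-t)\}\,d\Lambda_i(t).$$

We assume (1) and Conditions (A)–(C) of the Appendix. These involve a bound $L\ge2$ and an earliest analysis time $u_*$. Fix $\kappa\ge2$. Each result about the trial holds for all $n\ge L_*$, where $L_*=L^c$ and $c$ depends only on $p$ and $\kappa$. Write
$$\epsilon=(\log n/n)^{1/2},\qquad r_n=n^{-1/2}\log^3n .$$

**Theorem 1.** *On an extension of the probability space there are standard Brownian motions $W_\xi$ and $W_\eta$ such that, with probability at least $1-n^{-\kappa}$,*
$$\sup_{u\ge u_*}\big|\sqrt n\{\hat\Delta(u)-\tilde\Delta(u)\}-W_\xi(V_\xi(u))\big|\le L_*r_n,$$
$$\sup_{u\ge u_*}\big|\sqrt n\{\hat\Delta(u)-\Delta\}-W_\eta(V_\eta(u))\big|\le L_*r_n .$$

**Theorem 2.** *With probability at least $1-n^{-\kappa}$, for all $u_*\le u\le v$ we have $|\hat V_\eta(u)-V_\eta(u)|\le L_*\epsilon$ and*
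$$\big|(\hat V_\eta-V_\eta)(v)-(\hat V_\eta-V_\eta)(u)\big|\le L_*\{\epsilon\,m(u,v]^{1/2}+\epsilon^2\}.$$

The process $W(V(u))$ has covariance $V(u\vee v)$. Take $R_j=0$, a fixed entry law in each arm and converging allocation fractions. Then $V_\xi$ and $V_\eta$ converge uniformly to the variance functions of Zhang et al., and both of their limit theorems follow.

Condition (A) bounds the covariates, but the polynomial dependence on $L$ also covers Gaussian ones. Suppose $Ee^{a|\mathbf Z|}<\infty$ for all $a$, with the other bounds fixed, and condition on $\max_j|\mathbf Z_j|\le\delta\log n$. This event fails with probability $O(n^{-a})$ for every $a$. By Cauchy–Schwarz, the conditioning changes $\Delta,V_\xi,V_\eta$ by $O(n^{-a})$. The conditional law satisfies the conditions with $L=O(n^{\delta|\beta_0|}\log n)$. Hence Theorem 1 holds with error $O(n^{-1/2+\delta'})$ for every $\delta'>0$.

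### 2.5 Group Sequential Testing of the Equality of RMSTs

The Wald statistic and its canonical counterpart are
$$Z(u)=\frac{\sqrt n\,\hat\Delta(u)}{\hat V_\eta(u)^{1/2}},\qquad Z^\circ(u)=\frac{\sqrt n\,\Delta+W_\eta(V_\eta(u))}{V_\eta(u)^{1/2}} .$$
Call a set of paths *increasing* if it contains every path lying above one of its members. An example is crossing a nonrandom efficacy boundary before a nonrandom futility boundary, under any fixed monitoring schedule.

**Corollary 1.** *If $\sqrt n|\Delta|\le\log^2n$, then $|P(Z\in\mathcal A)-P(Z^\circ\in\mathcal A)|\le L_*r_n$ for every measurable increasing set $\mathcal A$.*

We now turn to boundaries computed from the data. A *design* consists of information levels $0=t_0<\dots<t_K$ and cumulative errors $0=\alpha_0\le\dots\le\alpha_K$. With $B$ a standard Brownian motion, its boundaries $b_k$ are defined recursively by
$$\Psi_k(b_k)=1-\alpha_k,\qquad \Psi_k(x)=P\{B(t_j)<b_j\text{ for }1\le j<k,\ B(t_k)<x\}.$$
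Here $b_k=\infty$ if $\alpha_k=\alpha_{k-1}$. Call the design *$(L,n)$-admissible* if $t_1\ge1/L$, $t_K\le L$, $\alpha_K\le1/4$ and, for all $k$,
$$t_k-t_{k-1}\ge\frac1n,\qquad \frac1L\le\frac{\alpha_k-\alpha_{k-1}}{t_k-t_{k-1}}\le L .$$

**Theorem 3.** *Let $2\le L\le n$, and let $(t,\alpha)$ and $(t^*,\alpha^*)$ be $(L,n)$-admissible designs with $K$ analyses. Put $\dot t=t^*-t$ and $\dot\alpha=\alpha^*-\alpha$. Suppose that*
$$|\dot t_k-\dot t_j|+|\dot\alpha_k-\dot\alpha_j|\le\rho\,\{(t_k-t_j)\wedge(t_k^*-t_j^*)\}^{1/2},\qquad 0\le j<k\le K.\tag{2}$$
*Then, for an absolute constant $c$,*
$$\max_k|b_k^*-b_k|\le L^c\rho\log^{3/2}n,\qquad \sup_{k,x}|\Psi_k^*(x)-\Psi_k(x)|\le L^c\rho\log^{1/2}n .$$

Fix analysis times $u_*\le u_1<\dots<u_K$, a level $\alpha\le1/4$ and a spending function $f$. Let $t_k=1/V_\eta(u_k)$ and $\hat t_k=1/\hat V_\eta(u_k)$. The *error spending test* uses the design with levels $\hat t_k$ and cumulative errors $f(\hat t_k)\wedge\alpha$ for $k<K$ and $\alpha$ for $k=K$. It rejects at the first $k$ at which $\hat t_k^{1/2}Z(u_k)$ reaches the boundary of that design.

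**Theorem 4.** *Suppose that $1/L\le f\le1/4$, $1/L\le f'\le L$ and $|f''|\le L$ on $[t_1/2,\ t_K+1/L]$, and that*
$$t_k-t_{k-1}\ge\max\Big\{\frac{m(u_{k-1},u_k]}{L},\ \frac{L_*\log n}{n}\Big\},\qquad 2\le k\le K.\tag{3}$$

*(a) For any $\Delta$, with probability at least $1-n^{-\kappa}$, the $\hat t_k$ are increasing and the boundaries of the designs $(\hat t_k,f(\hat t_k))$ and $(t_k,f(t_k))$ differ by at most $L_*n^{-1/2}\log^2n$.*

*(b) Let $\alpha_k=f(t_k)\wedge\alpha$ for $k<K$ and $\alpha_K=\alpha$. If $\Delta=0$, then*
$$\max_{k\le K}\big|P(\text{the error spending test rejects by analysis }k)-\alpha_k\big|\le L_*r_n .$$

The first term in (3) asks that information grow in proportion to the new data. The second permits a number of analyses of order $n/\log n$.

## 3 Sharpness

The power $n^{-1/2}$ in Theorem 1 and Corollary 1 is optimal in every trial whose information grows through follow-up.

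**Theorem 5.** *Suppose that $V_\xi(u_*)-V_\xi(\infty)\ge1/L$.*

*(a) For every standard Brownian motion $W$ on any extension of the probability space, with probability at least $1-n^{-\kappa}$,*
$$\sup_{u\ge u_*}\big|\sqrt n\{\hat\Delta(u)-\Delta\}-W(V_\eta(u))\big|\ge\frac1{L_*\sqrt n}.$$

*(b) If $\Delta=0$, some test with at most two analyses and a constant critical value in $[2,3]$ has rejection probabilities under $Z$ and $Z^\circ$ that differ by at least $1/(L_*\sqrt n)$.*

## 4 Example

Consider a trial of the kind simulated by Zhang et al. It has equal allocation, uniform entry on $[0,A]$, Weibull baselines, exponential censoring, and binary covariates with a nonsingular covariance matrix. The spending function is $f(t)=0.05(t/t_{\max})^3$, with $t_{\max}=1/V_\eta(A+\tau)$. Fix $0<\delta<\min(\tau,A/2)$ and let $u_*=\tau+\delta$. Conditions (A)–(C) and the conditions on $f$ hold with $L$ independent of $n$.

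Let $\tau+\delta\le u<v\le A+\tau-\delta$. Then $m(u,v]=O(v-u)$. Also $G_i(v-t)-G_i(u-t)=(v-u)/(2A)$ for $t\in[\tau-\delta,\tau-\delta/2]$. Hence $V_\eta(u)-V_\eta(v)$ is at least a constant multiple of $v-u$. A final analysis at $A+\tau$ adds information bounded away from zero.

Thus (3) holds whenever the interim analyses lie in $[\tau+\delta,A+\tau-\delta]$ and are separated by a sufficiently large multiple of $\log n/n$. Uniformly over these schedules, the type I error is $0.05+O(n^{-1/2}\log^3n)$.

## 5 Discussion

The Brownian approximation to the adjusted RMST process is accurate to the best possible power of $n$. Estimating the information and monitoring frequently do not change that power in the error bound. Theorem 3 concerns Brownian motion only, so it can be used with any statistic for which analogues of Theorems 1 and 2 hold.

The results assume model (1). Theorem 4 treats a one-sided boundary, with analysis times that are fixed or, by conditioning, determined by enrollment. Event-driven times are not covered. Theorem 5 gives no lower bound for the error spending test itself. We have not optimized the logarithmic powers or the constants, and the bounds are not meant as numerical corrections for small trials.

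## Appendix: Proofs of Theorems 1–5

### A.1 Regularity Conditions

For $i=0,1$:

- **(A)** $|\mathbf Z|$, $e^{|\beta_0^T\mathbf Z|}$, $\tau$ and $\Lambda_i(\tau)$ are at most $L$.
- **(B)** $P(X\ge\tau)\ge1/L$ in arm $i$, and $G_i(u_*-\tau)\ge1/L$.
- **(C)** $\Sigma(u_*)\succeq\mathbf I/L$ and $V_\eta(\infty)\ge1/L$.

The notation $O(\cdot)$ hides a factor $L^c$. All constants below arise from the bounds in (A)–(C) by finitely many algebraic operations, so they have this form. "With high probability" (w.h.p.) means with probability at least $1-n^{-\kappa'}$ for any preassigned $\kappa'$, on which $c$ may depend. Polynomially many such events hold simultaneously w.h.p.

We use two forms of Bernstein's inequality.

- If a martingale $M$ starts at $0$ and has jumps bounded by $b$, then
$$P\{\sup|M|>2(\sqrt{vx}+bx),\ \langle M\rangle_\infty\le v\}\le2e^{-x}$$
(van de Geer, 1995, Lemma 2.1). This includes independent sums.
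- Take independent centered symmetric $q\times q$ matrices of norm at most $b$, whose expected squares sum to at most $v\mathbf I$. The norm of their sum exceeds $y$ with probability at most $2q\exp\{-y^2/(2v+2by/3)\}$ (Tropp, 2012, Theorem 1.4).

The processes $M_j(t)=N_j(t)-\int_0^tY_je^{\beta_0^T\mathbf Z_j}d\Lambda_{A_j}$ are orthogonal martingales in survival time, without common jumps. Their filtration contains all $(E_j,\mathbf Z_j)$ at time $0$.

### A.2 Expansions of Processes from the Stratified Model

Let $a_i(t)=\int_t^\tau c_i(s)ds$. With $i=A_j$, define
$$\phi_j^\xi(u)=\int_0^\tau\Big[\frac{(1-2i)a_i(t)}{G_i(u-t)s_i^{(0)}(t)}+D^T\Sigma(u)^{-1}\{\mathbf Z_j-e_i(t)\}\Big]w_j(u,t)\,dM_j(t),$$
$$\phi_j^\eta(u)=\phi_j^\xi(u)+I(R_j\le u)\{g(\mathbf Z_j)-\Delta\}/H(u).$$

For a calendar interval $J$, let
$$\hat m(J)=\frac1n\sum_j\Big\{I(R_j\in J)+\int_0^\tau I(E_j+t\in J)\,d\Lambda_{A_j}(t)\Big\}.$$
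Its mean is $m(J)$, so Bernstein's inequality gives $\hat m(J)=O(m(J)+\epsilon^2)$ w.h.p.

**Lemma 1.** *For fixed $u_*\le u\le v$, w.h.p. the bounds of Theorem 2 hold, and*
$$\hat\Delta(u)-\tilde\Delta(u)=\frac1n\sum_j\phi_j^\xi(u)+O(\epsilon^2),\qquad \hat\Delta(u)-\Delta=\frac1n\sum_j\phi_j^\eta(u)+O(\epsilon^2).$$

*Proof.* Write $m=m(u,v]$ and let $y\in\{u,v\}$. Call a statistic $\hat h(y)$ *regular*, with nonrandom center $h(y)=O(1)$, if w.h.p.
$$h(v)-h(u)=O(\sqrt m),\qquad \hat h-h=O(\epsilon),\qquad (\hat h-h)(v)-(\hat h-h)(u)=O(\epsilon\sqrt m+\epsilon^2),$$
uniformly in any survival-time arguments.

Regularity is preserved by adding $O(\epsilon^2)$ and by integrating over those arguments. It is also preserved by a bounded map $\Phi$ with two bounded derivatives, because $\Phi(\hat h)-\Phi(h)=\Phi'(h)(\hat h-h)+O(\epsilon^2)$. We show that $\hat V_\eta$ is regular.

*Step 1: risk sets.* Write $\hat s=(\hat s_i^{(r)}(\beta_0,y,t))_{r\le3}$ and $\bar s=E\hat s=(G_i(y-t)s_i^{(r)}(t))_{r\le3}$. Each coordinate of $\hat s$ is a difference of averages of independent bounded monotone functions of $t$. Apply Bernstein's inequality to their values and one-sided limits where their means cross multiples of $1/n$. This gives $\sup_t|\hat s-\bar s|=O(\epsilon)$ w.h.p.

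The same bound at $u_*$, with (B) and monotonicity in calendar time, shows that $1/\hat s_i^{(0)}=O(1)$ w.h.p. This holds for all calendar times from $u_*$ on, all $t\le\tau$, and all $|\beta-\beta_0|\le1/L$.

*Step 2: counting process integrals.* Let $F(s)$ be a polynomial divided by a power of $s^{(0)}$, and put $\tilde F(s)=F(s)s^{(0)}$. Uniformly in $t$, w.h.p.,
$$\int_0^tF(\hat s)\,d\bar N_i=\int_0^t\tilde F(\bar s)\,d\Lambda_i+\int_0^t\tilde F'(\bar s)(\hat s-\bar s)\,d\Lambda_i+\frac1n\sum_{A_j=i}\int_0^tF(\bar s)w_j\,dM_j+O(\epsilon^2).\tag{4}$$
To see this, expand the compensator $\int\tilde F(\hat s)d\Lambda_i$ by Taylor's theorem. The omitted martingale has predictable integrand $F(\hat s)-F(\bar s)$. By Step 1 this can be truncated at $O(\epsilon)$, so the martingale is $O(\epsilon^2)$ by Bernstein's inequality.

The first term on the right of (4) is nonrandom and changes by $O(m)$ between $u$ and $v$.

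The second term is a centered average of independent bounded variables. Their changes between $u$ and $v$ have average absolute mean $O(m)$, and hence average variance $O(m)$. This term is Lipschitz in $\Lambda_i(t)$, so it suffices to control it at $n$ values of $t$.

The third term is a martingale with jumps and predictable variation $O(1/n)$. Its change between $u$ and $v$ is a martingale with predictable variation $O(\{m+\hat m(u,v]\}/n)$.

Bernstein's inequality now shows that (4) is regular. The score at $\beta_0$ has zero compensator, so the same argument makes it regular with center $0$, and
$$U(\beta_0,y)=U^0(y)+O(\epsilon^2),\qquad U^0(y)=\frac1n\sum_j\int_0^\tau(\mathbf Z_j-e_{A_j})w_j\,dM_j .$$

*Step 3: the regression estimate.* By Step 2, $\hat\Sigma(\beta_0,y)=\Sigma(y)+O(\epsilon)$. Also $\hat\Sigma$ is $O(1)$-Lipschitz in $\beta$. Thus $\hat\Sigma\succeq\mathbf I/(2L)$ on a ball about $\beta_0$ of radius $L^{-c}$. The log partial likelihood is concave and $U(\beta_0,y)=O(\epsilon)$. Hence $\hat\beta(y)$ exists uniquely within $O(\epsilon)$ of $\beta_0$, and
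$$\hat\beta(y)-\beta_0=\Sigma(y)^{-1}U^0(y)+O(\epsilon^2).\tag{5}$$
So $\hat\beta$ is regular.

The first $\beta$-derivatives of the integrals defining $\hat\Lambda_i,\hat\gamma_i,\hat Q_i,\hat\Sigma$ again have the form (4), and their second derivatives are $O(1)$. These four statistics are therefore regular when evaluated at $\hat\beta$. For $\hat\Lambda_i$ we have $\tilde F=1$, so
$$\hat\Lambda_i(y,t)-\Lambda_i(t)=\frac1n\sum_{A_j=i}\int_0^t\frac{w_j(y,x)\,dM_j(x)}{G_i(y-x)s_i^{(0)}(x)}-Q_i(t)^T(\hat\beta-\beta_0)+O(\epsilon^2).\tag{6}$$

*Step 4: covariate averages.* Every remaining average is an integral of terms $\mathbb A_yh(\mathbf Z;\hat\vartheta)$. Here $\vartheta$ consists of $\beta$ and the values of $\Lambda_0,\Lambda_1$ at two survival times, and $h$ has bounded derivatives.

At the true $\vartheta$, the averages $n^{-1}\sum_jI(R_j\le y)h(\mathbf Z_j;\vartheta)$ are regular, by Bernstein's inequality on a polynomial grid of $\Lambda$-values. The same holds for the averages of $\partial_\vartheta h$ and for $\hat H$. Taylor expansion in $\vartheta$ shows that $\mathbb A_yh(\mathbf Z;\hat\vartheta)$ is regular. Hence $\hat V_\eta$ is regular with center $V_\eta$.

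The same expansion gives
$$\hat\Delta-\tilde\Delta=\sum_i(1-2i)\int_0^\tau\{c_i(\hat\Lambda_i-\Lambda_i)+\Lambda_id_i^T(\hat\beta-\beta_0)\}\,dt+O(\epsilon^2).$$
Substituting (5) and (6) proves the first expansion in the lemma. Replacing $\hat H$ by $H$ in $\tilde\Delta-\Delta$ costs $O(\epsilon^2)$ and proves the second. ∎

Choose a nonrandom grid $u_*=y_1<\dots<y_N<y_{N+1}=\infty$, with $N=O(n)$, whose open cells have $m$-mass at most $1/n$. Directly from their definitions, $\Sigma,V_\xi,V_\eta$ change by $O(1/n)$ on each $[y_k,y_{k+1})$.

**Lemma 2.** *There is a random measure $\Theta$ of total mass at most $3$ with the following properties w.h.p. Every open cell has $\Theta$-mass $O(\epsilon^2)$. For all $u_*\le u\le v$, each of $\hat\Delta,\tilde\Delta,\hat V_\eta$ changes by $O(\Theta(u,v])$ between $u$ and $v$.*

*Proof.* Take
$$\Theta(J)=\frac1n\sum_j\Big[I(R_j\in J)+N_j(\tau)\Big\{I(E_j+X_j\in J)+\frac1n\sum_{A_l=A_j}I(E_l+X_j\in J)\Big\}\Big].$$
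Given the entry times, the summands are independent and bounded, and the mean of $\Theta(J)$ is at most $2L\hat m(J)$. Bernstein's inequality gives the claim about cells.

For fixed $\beta$ with $|\beta-\beta_0|\le1/L$, the score and the integrals of Section 2.3 are sums over observed events. Each term is $1/n$ times a bounded Lipschitz function of the risk set averages at that event time. The two terms in braces count newly observed events and changes to those risk sets. So these statistics change by $O(\Theta(u,v])$, uniformly in $\beta$ and $t$.

The bounds on $U(\beta_0,\cdot)$ and $\hat\Sigma$ in Step 3 therefore extend from the grid to all times. So does the existence of $\hat\beta$ near $\beta_0$. Strong concavity gives
$$|\hat\beta(v)-\hat\beta(u)|\le2L\,|U(\hat\beta(u),v)-U(\hat\beta(u),u)|=O(\Theta(u,v]).$$
Finally, $\hat H$ and the weights of $\mathbb A_u$, in $\ell_1$ norm, change by $O(\Theta(u,v])$. The three statistics are Lipschitz in these ingredients. ∎

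### A.3 A Gaussian Coupling

The following construction is that of Eldan, Mikulincer and Zhai (2020), with an operator norm estimate in place of their trace estimate. It is included as a tool, and no priority is claimed for it. Notation in this subsection is local.

**Lemma 3.** *Let $H_1,\dots,H_n$ be independent random $q\times q$ matrices with $0\preceq H_j\preceq\mathbf I$. Put $\hat\Pi=\sum H_j$, $\Pi=E\hat\Pi$ and $\ell=2+\log n$. For $x\ge1$,*
$$P\{\|\hat\Pi^{1/2}-\Pi^{1/2}\|>20\sqrt{x\ell}\}\le2qe^{-x}.$$

*Proof.* Let $s=64x\ell$, $A=(\Pi+s\mathbf I)^{1/2}$ and $\mathcal L(H)=\int_0^\infty e^{-rA}He^{-rA}dr$. The map $\mathcal L$ inverts $X\mapsto AX+XA$ and has norm at most $1/(2\sqrt s)$.

We have $(e^{-rA}H_je^{-rA})^2\preceq e^{-2r}e^{-rA}H_je^{-rA}$. Apply Cauchy–Schwarz with the weight $e^{-2r}/(r+n^{-1/2})$, whose integral is at most $\ell$. Since $\Pi\preceq n\mathbf I$,
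$$\sum_jE\mathcal L(H_j)^2\preceq\ell\int_0^\infty(r+n^{-1/2})\Pi e^{-2rA}dr=\ell\,\Pi\Big(\frac{A^{-2}}4+\frac{A^{-1}}{2\sqrt n}\Big)\preceq\ell\,\mathbf I .$$
The matrix Bernstein inequality gives $\|\mathcal L(\hat\Pi-\Pi)\|\le\sqrt s/4$ with probability at least $1-2qe^{-x}$.

On this event let $X_\theta=\{A^2+\theta(\hat\Pi-\Pi)\}^{1/2}-A$ for $0\le\theta\le1$. Then $X_\theta=\theta\mathcal L(\hat\Pi-\Pi)-\mathcal L(X_\theta^2)$, so
$$\|X_\theta\|\le\sqrt s/4+\|X_\theta\|^2/(2\sqrt s).$$
This excludes $\|X_\theta\|=\sqrt s/2$. Continuity from $X_0=0$ gives $\|X_1\|<\sqrt s/2$. Removing $s\mathbf I$ from the two square roots costs at most $2\sqrt s$. ∎

**Lemma 4.** *Let $\zeta_1,\dots,\zeta_n$, $n\ge2$, be independent centered vectors in the unit ball of $\mathbb R^q$, and let $x\ge\log(2qn)$. They can be coupled with a centered Gaussian vector $\Gamma$, having the covariance of their sum, so that for every unit vector $\theta$*
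$$P\Big\{\Big|\theta^T\Big(\sum_j\zeta_j-\Gamma\Big)\Big|>cx^2\Big\}\le4e^{-x},$$
*where $c$ is absolute.*

*Proof.* First suppose that the supports are finite. Append a different standard basis vector to each support point of $\zeta_j$. The resulting points are the vertices of a simplex and have squared norm at most $2$.

Start a Brownian motion in the simplex at the mean of the lifted vector. Whenever it hits a face, continue it as a Brownian motion in that face. This bounded martingale is absorbed at a vertex, with the correct law because barycentric coordinates are martingales.

Until absorption its squared norm has drift at least $1$. So the expected remaining time is at most $2$ from every state, and absorption occurs after time $t$ with probability at most $2^{1-t/4}$.

Do this independently for each $j$ and project back to $\mathbb R^q$. The projected martingales have covariance rates $0\preceq H_j(t)\preceq\mathbf I$. Their sum can be written as $\int\hat\Pi_t^{1/2}dB_t$ for a $q$-dimensional Brownian motion on an extension (Kallenberg, 2002, Theorem 18.12). Set $\Gamma=\int_0^\infty\Pi_t^{1/2}dB_t$, which has the required law. The error in direction $\theta$ is a continuous martingale with quadratic variation at most
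$$\int_0^\infty\|\hat\Pi_t^{1/2}-\Pi_t^{1/2}\|^2dt .$$

Except with probability $e^{-x}$, all the martingales are absorbed by time $12x$. The integral beyond that time is then at most $\int_{12x}^\infty n2^{1-t/4}dt\le6$.

For $t\le12x$, apply Lemma 3 with $3x$ in place of $x$. The integrand never exceeds $n$, so the times at which that bound fails contribute at most $12xe^{-2x}$ in expectation. By Markov's inequality they contribute at most $12x$, except with probability $e^{-2x}$.

Since $\ell\le3x$, the quadratic variation is at most an absolute multiple of $x^3$, except with probability $2e^{-x}$. Bernstein's inequality gives the claim.

In general, replace each $\zeta_j$ by its conditional expectations on finite partitions of vanishing mesh. The resulting couplings are tight. Any weak limit has the required marginals, and it retains the bound because the event is open. ∎

### A.4 Proofs of Theorems 1 and 2 and Corollary 1

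Let $(\phi,V)$ be $(\phi^\xi,V_\xi)$ or $(\phi^\eta,V_\eta)$, and let $u\le v$. We have $w_j(u,t)w_j(v,t)=w_j(u,t)$, and $Y(t)e^{\beta_0^T\mathbf Z}\{\mathbf Z-e_i(t)\}$ has mean zero in arm $i$. Hence
$$\frac1n\sum_jE\phi_j^\xi(u)\phi_j^\xi(v)=\sum_i\int_0^\tau\frac{a_i^2\,d\Lambda_i(t)}{G_i(v-t)s_i^{(0)}}+D^T\Sigma(u)^{-1}\Sigma(u)\Sigma(v)^{-1}D=V_\xi(v).$$
The extra term in $\phi_j^\eta$ is a function of $(E_j,\mathbf Z_j)$. It is therefore uncorrelated with $\phi_j^\xi$, and it contributes $\operatorname{Var}g(\mathbf Z)/H(v)$. In both cases the covariance is $V(u)\wedge V(v)$.

The functions $w_j(u,t)$, $1/G_i(u-t)$, $I(R_j\le u)$ and $1/H(u)$ are bounded and monotone in $u$. So is $\Sigma(u)^{-1}$, in the matrix order. Since $\int|dM_j|=O(1)$, each path $\phi_j$ is bounded and has total variation $O(1)$.

List $\phi_j(y_1)$ and the successive increments of $\phi_j$ on the grid. Pad the list with zeros to length $2^r<2N$, and let $\zeta_j$ be the vector of its sums over all dyadic blocks. Then $|\zeta_j|=O(\sqrt{r+1})$, and each $\phi_j(y_k)$ is the sum of a fixed set of at most $r+1$ coordinates.

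Apply Lemma 4 after rescaling, with $x$ a large multiple of $\log n$. It couples $(n^{-1/2}\sum_j\phi_j(y_k))_k$ with a vector distributed as $(W(V(y_k)))_k$. The maximal error is $O((r+1)x^2/\sqrt n)=O(r_n)$ w.h.p. Regular conditional distributions place the data and the whole path $W$ on one space.

By Lemma 1, Theorem 1 holds on the grid. Within cells, the normalized estimators change by $O(\sqrt n\epsilon^2)$ by Lemma 2. The process $W(V(\cdot))$ changes by $O(\epsilon)$ w.h.p., by the reflection principle. This proves Theorem 1.

Lemma 1 gives Theorem 2 for all pairs of grid points. Moving $u$ and $v$ to the left endpoints of their cells changes $\hat V_\eta-V_\eta$ by $O(\epsilon^2)$, and increases $m(u,v]$ by at most $1/n$. This proves Theorem 2.

Under the hypothesis of Corollary 1, $\sup_u\sqrt n|\hat\Delta(u)|=O(\log^2n)$ w.h.p. By the two theorems, $Z$ then lies between the paths obtained from $Z^\circ$ by replacing $W_\eta$ with $W_\eta\pm h$, for a nonrandom $h=O(r_n)$. On $[1/L,\infty)$ this shift changes only $W_\eta(1/L)$, which is independent of the later increments. So it changes the law by at most $h\sqrt L$ in total variation. The corollary follows because $\mathcal A$ is increasing. ∎

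### A.5 Proof of Theorem 3

Interpolate linearly between the two designs. Every intermediate design is admissible, and (2) holds with its own $t_k-t_j$ on the right. The boundaries are smooth along this path, by the implicit function theorem. Dots denote derivatives along the path, and it suffices to bound $\dot b_k$ and $\dot\Psi_k$.

Put $\delta_k=t_k-t_{k-1}$, $b_0=0$, $\ell=\log n$ and $a=5\sqrt\ell$. Let $\nu$ be the first $k\ge1$ with $B(t_k)\ge b_k$. Since $K\le n^2$, the event
$$\Omega=\{|B(t_k)-B(t_j)|\le a\sqrt{t_k-t_j}\ \text{ for all }0\le j<k\le K\}$$
fails with probability at most $n^{-8}$.

*Step 1: elementary bounds.* Let $\varphi_t$ be the $N(0,t)$ density. Then $\psi_k=\Psi_k'$ equals $\varphi_{t_k}q_k$, where $q_k(x)=P\{\nu\ge k\mid B(t_k)=x\}$. The Brownian bridge representation shows that $q_k$ is nonincreasing. Hence $\psi_k$ is nonincreasing on $[0,\infty)$.

Since $\alpha_k\le1/4$, we have $b_k\ge\sqrt{t_k}/2$. Also
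$$n^{-2}\le P(\nu=k)\le q_k(b_k)\int_{b_k}^\infty\varphi_{t_k}\le\psi_k(b_k)\sqrt{\pi t_k/2}.$$
In particular $\{\nu=k\}$ meets $\Omega$. Therefore
$$q_k(b_k)\ge n^{-2},\qquad \psi_k(b_k)\ge n^{-3},\qquad b_k\le b_j+a\sqrt{t_k-t_j}\quad(0\le j<k).\tag{7}$$

*Step 2: the boundary cannot fall quickly.* We claim that
$$b_j-b_k\le O(a)\sqrt{t_k-t_j}\qquad(0\le j<k).\tag{8}$$
Let $j<k$ attain the maximum $\lambda$ of $(b_j-b_k)/\sqrt{t_k-t_j}$. Put $s=t_k-t_j$ and $M=(32L^2)^2$. Suppose, for a contradiction, that $\lambda\ge6a\sqrt{M+1}$.

Since $\lambda\sqrt s\le b_j\le a\sqrt{t_j}$, we have $t_j\ge Ms$. Let $i\ge0$ be the largest index with $t_j-t_i\ge Ms$, and set
$$s'=t_k-t_i,\qquad r=a\sqrt{(M+1)s}\le\lambda\sqrt s/6,\qquad x_0=b_j-2r,\qquad Y=B(t_{i+1}).$$
On $\Omega$, $|B(t_l)-Y|\le r$ for $i<l\le k$. By (7), $b_l\ge b_j-r$ for $i<l\le j$.

On $\Omega$, the conditions $\nu>i$ and $b_k+r\le Y<x_0$ force $j<\nu\le k$. This interval for $Y$ has length at least $\lambda\sqrt s/2$. Monotonicity of $\psi_{i+1}$ gives
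$$\psi_{i+1}(x_0)\,\lambda\sqrt s/2\le Ls+n^{-8}\le2Ls .$$

On $\Omega$, the condition $i<\nu\le j$ forces $x_0\le Y\le b_i+a\sqrt{s'}$. By maximality of $\lambda$, the upper limit is at most $x_0+2\lambda\sqrt{s'}$. Since $P(i<\nu\le j)\ge s'/(2L)$,
$$\psi_{i+1}(x_0)\,2\lambda\sqrt{s'}\ge s'/(2L)-n^{-8}\ge s'/(4L).$$

The two displays imply $s'\le Ms$, whereas $s'\ge(M+1)s$. This proves (8).

*Step 3: a backward walk.* We have the recursion
$$\Psi_k=\min(\Psi_{k-1},1-\alpha_{k-1})*\varphi_{\delta_k}.\tag{9}$$
We read it backward in time, as in the optimal stopping representation of Ekström and Janson (2016).

Fix $k$ and $x$, and let $\tilde B_l=x+B(t_l)-B(t_k)$. Let $\chi$ be the largest $l\in\{1,\dots,k-1\}$ with $\tilde B_l\ge b_l$, or $0$ if there is none. Write $E_x$ for the corresponding expectation. We claim that
$$E_{b_k}\sqrt{t_k-t_\chi}=O(\ell^{3/2})\,\psi_k(b_k).\tag{10}$$

Take $x=b_k$ and $0\le j<k$. Iterating (9) and its $x$-derivative gives
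$$1-\alpha_k=E[1-\alpha_\chi;\chi>j]+E[\Psi_{j+1}(\tilde B_{j+1});\chi\le j],\qquad \psi_k(b_k)=E[\psi_{j+1}(\tilde B_{j+1});\chi\le j].$$
The total mass of $\psi_{j+1}$ is $1-\alpha_j$. So the first identity implies
$$(\alpha_k-\alpha_j)P(\chi\le j)\le E\Big[\int_{\tilde B_{j+1}}^\infty\psi_{j+1};\ \chi\le j\Big].$$

Let $j_*$ be the smallest $j\ge0$ with $a\sqrt{t_k-t_{j+1}}\le b_k$. Take $j\ge j_*$ and put $s=t_k-t_j$. On $\Omega$ we have $\tilde B_{j+1}\ge\max(0,b_k-a\sqrt s)$. The mass of $\psi_{j+1}$ above $b_j+a\sqrt s$ is at most $n^{-8}$.

By (8) and monotonicity, the inner integral is therefore at most $O(a)\sqrt s\,\psi_{j+1}(\tilde B_{j+1})+n^{-8}$ on $\Omega$. Use the second identity and $\alpha_k-\alpha_j\ge s/L$, and absorb the terms $n^{-8}$ by (7). This gives
$$P(\chi\le j)\le\frac{O(a)\,\psi_k(b_k)}{\sqrt{t_k-t_j}},\qquad j_*\le j<k .$$

Integrating this tail bound,
$$E\sqrt{t_k-t_{\chi\vee j_*}}\le O(a)\psi_k(b_k)\int_0^L\frac{ds}{\sqrt{s(s\vee\delta_k)}}=O(a\ell)\,\psi_k(b_k).$$
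If $j_*>0$, then $\sqrt{t_k-t_{j_*}}>b_k/a$. The event $\chi<j_*$ then contributes at most $\sqrt L\,P(\chi\le j_*)=O(a^2)\psi_k(b_k)$. This proves (10).

*Step 4: differentiating the recursion.* For a vector $h=(h_1,\dots,h_k)$, put
$$\mathcal D_h(x)=h_k\psi_k'(x)+\sum_{1\le j<k}h_j\,\partial_{b_j}\psi_k(x).$$
Let $F_k=\dot\Psi_k-\tfrac12\dot t_k\psi_k'$, so that $F_1=0$. Differentiate (9), using $\partial_t\varphi_t=\tfrac12\varphi_t''$. Accounting for the jump of $\psi_{k-1}I_{(-\infty,b_{k-1})}$ at $b_{k-1}$, we obtain
$$F_k=\{F_{k-1}I_{(-\infty,b_{k-1})}-\dot\alpha_{k-1}I_{[b_{k-1},\infty)}\}*\varphi_{\delta_k}+\tfrac12\dot t_{k-1}\psi_{k-1}(b_{k-1})\varphi_{\delta_k}(\cdot-b_{k-1}).$$
The last term equals $\tfrac12\dot t_{k-1}\partial_{b_{k-1}}\psi_k$. Induction on $k$ gives
$$\dot\Psi_k(x)=-E_x\dot\alpha_\chi+\tfrac12\mathcal D_{\dot t}(x).\tag{11}$$

*Step 5: bounding the derivative.* Set $h_0=0$, and write
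$$\|h\|^2=\sum_{j\le k}\frac{(h_j-h_{j-1})^2}{\delta_j},\qquad \langle h,B\rangle=\sum_{j\le k}\frac{(h_j-h_{j-1})\{B(t_j)-B(t_{j-1})\}}{\delta_j}.$$
Translating the joint Gaussian density in the direction $h$ shows that
$$\mathcal D_h(x)=-\psi_k(x)\,E\{\langle h,B\rangle\mid\nu\ge k,\ B(t_k)=x\}.$$

Given $B(t_k)=x$, the variable $\langle h,B\rangle$ is normal with mean $h_kx/t_k$ and variance at most $\|h\|^2$. Conditioning a normal variable on an event of probability $q$ moves its mean by at most $\sqrt{2\log(1/q)}$ standard deviations, by Jensen's inequality for its moment generating function. Hence
$$|\mathcal D_h(x)|\le\psi_k(x)\Big\{\frac{|h_kx|}{t_k}+\|h\|\sqrt{2\log(1/q_k(x))}\Big\}.$$

Choose $h_j=\sqrt{t_k-t_j}$ for $j\ge1$. Then $\|h\|^2\le t_k/t_1+1+\frac14\log(t_k/\delta_k)=O(\ell)$. The constant vector has $\|\mathbf 1\|^2=1/t_1$. Since every $\partial_{b_j}\psi_k$ is nonnegative, (2) gives
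$$|\mathcal D_{\dot t}(x)|\le|\dot t_k|\,|\mathcal D_{\mathbf 1}(x)|+\rho\,\mathcal D_h(x)\le O(\rho)\,\psi_k(x)\Big\{|x|+\sqrt{\ell\log(1/q_k(x))}\Big\}.\tag{12}$$

Because $\psi_k=\varphi_{t_k}q_k$ and $q\sqrt{\log(1/q)}\le1$, the right side is $O(\rho\sqrt\ell)$. With (11) and $|\dot\alpha_j|=O(\rho)$, this proves the bound on $\Psi_k$.

Finally, differentiating $\Psi_k(b_k)=1-\alpha_k$ gives
$$\psi_k(b_k)\dot b_k=-E_{b_k}(\dot\alpha_k-\dot\alpha_\chi)-\tfrac12\mathcal D_{\dot t}(b_k).$$
The first term is $O(\rho\ell^{3/2})\psi_k(b_k)$ by (2) and (10). The second is $O(\rho\ell)\psi_k(b_k)$ by (7) and (12). Thus $\dot b_k=O(\rho\ell^{3/2})$. ∎

### A.6 Proof of Theorem 4

By Theorem 2 and Taylor expansion, w.h.p. the errors $\hat t_k-t_k$ and $f(\hat t_k)-f(t_k)$ are $O(\epsilon)$. Their changes between analyses $j<k$ are $O(\epsilon\,m(u_j,u_k]^{1/2}+\epsilon^2)$, which is $O(\epsilon)\sqrt{t_k-t_j}$ by (3).

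For $L_*$ large enough, (3) also gives $\hat t_k-\hat t_j\ge(t_k-t_j)/2$. Both designs in (a) are therefore admissible, with $L$ replaced by a fixed power of $L$, and (2) holds with $\rho=O(\epsilon)$. Theorem 3 proves (a).

For (b), let $b_k,\Psi_k$ belong to the design $(t_k,f(t_k))$, and let $\hat\Psi_k$ belong to $(\hat t_k,f(\hat t_k))$. The process $B(t)=tW_\eta(1/t)$ is a standard Brownian motion. By Theorems 1–3 there is a nonrandom $h=O(r_n)$ such that, w.h.p. and for all $k$, the two boundaries differ by at most $h$ and
$$|\hat t_k^{1/2}Z(u_k)-B(t_k)|\le h,\qquad |f(\hat t_k)-f(t_k)|\le h,\qquad \sup_x|\hat\Psi_k(x)-\Psi_k(x)|\le h .$$
We may assume $h<1/4$, since otherwise the claim is trivial.

Shifting all nonrandom thresholds for $(B(t_k))_k$ by $\pm2h$ changes a rejection probability by $O(h)$, as in Corollary 1. It remains to account for the cap at $\alpha$ and for the final analysis.

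Let $k_1$ be the first index with $f(t_k)\ge\alpha-h$, and $k_2$ the first with $f(t_k)\ge\alpha+h$. Set either equal to $K$ if there is no such index. Before $k_1$ the cap is inactive, so (b) holds for $k<k_1$.

At $k_1$ the test uses a cumulative error of at least $\alpha-2h$. Its threshold is therefore at most $\Psi_{k_1}^{-1}(1-\alpha+3h)$, read as $\infty$ if that value is not attained. Comparison with this nonrandom threshold and $b_1,\dots,b_{k_1-1}$ shows that the test rejects by $k_1$ with probability at least $\alpha-O(h)$.

Before $k_2$ the thresholds of the test are at least $b_k-h$, because the cap can only raise them. At $k_2$ the threshold is at least $\Psi_{k_2}^{-1}(1-\alpha-h)$, and afterwards it is infinite. So the test rejects at some analysis with probability at most $\alpha+O(h)$.

Since $\alpha-h\le\alpha_k\le\alpha$ for $k\ge k_1$, this proves (b). ∎

### A.7 Proof of Theorem 5

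Since the $\Lambda_i$ are continuous, so is $V_\xi$. For any integer $M$ we can therefore choose $u_*=v_0<\dots<v_M$ so that $V_\xi$ falls by $1/(2LM)$ at each step. Then $V_\eta$ falls by at least that much.

By Lemma 2 and Theorem 2, w.h.p. both $\sqrt n\hat\Delta$ and $Z$ have total variation at most $L_1\sqrt n$. Here $1\le L_1=O(1)$ does not depend on $M$.

(a) By Gaussian concentration, the absolute increments of $W(V_\eta(v_k))$ sum to at least $\frac12\sqrt{M/(2L)}$, except with probability $e^{-M/25}$. Take $M=\lceil32LL_1^2n\rceil$, so that this sum is at least $2L_1\sqrt n$. The approximation error at some $v_k$ must then be at least $L_1\sqrt n/(2M)$.

(b) Write $Z^\circ(v_{k-1})=\sqrt{1-s^2}\,Z^\circ(v_k)+s\zeta$, with $\zeta$ standard normal and independent of $Z^\circ(v_k)$. Here $s^2\ge1/\{2LMV_\eta(u_*)\}$.

For $b\in[2,3]$, the conditions $b\le Z^\circ(v_k)\le b+s$ and $\zeta<-1$ imply $Z^\circ(v_{k-1})<b$. So, for some $L_2=O(1)$,
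$$\sum_{k=1}^M\int_2^3P\{Z^\circ(v_{k-1})<b\le Z^\circ(v_k)\}\,db\ge\sqrt M/L_2 .$$
The same sum for $Z$ is at most $L_1\sqrt n+Mn^{-2}$, by the total variation bound.

Take $M=\lceil9L_1^2L_2^2n\rceil$. The two sums then differ by at least $L_1\sqrt n$, so for some $k$ and $b$ the two probabilities differ by at least $L_1\sqrt n/M$. Each is the rejection probability with analyses at $v_{k-1}$ and $v_k$, minus that with a single analysis at $v_{k-1}$. One of these two tests therefore has an error of at least $L_1\sqrt n/(2M)$. ∎
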